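# Exact Tests for Partial Distance Correlation, with Methods for All Bounded U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero partial distance correlation is usually tested by permutation. We show that this test can reject a true null hypothesis with probability tending to 1/2. For arbitrary bounded dissimilarities and every sample size $n\ge16$, we construct a randomized test whose rejection probability is exactly $\alpha$ under every null distribution. The test is asymptotically most powerful at nondegenerate distributions and adapts to degeneracy at the optimal rate. It comes from a general theorem. Every parameter with a bounded unbiased estimator, in one or several samples, has confidence intervals with exactly nominal coverage for all distributions. These intervals agree asymptotically with the Wald intervals, and their length falls to order $1/n$ at degenerate distributions. Applications include the partial Mantel hypothesis, distance covariance, Kendall's tau, and the nonparametric Behrens–Fisher problem.

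*Subject classification.* Primary 62G10, 62G15; secondary 62H20.

*Keywords.* partial distance correlation, dissimilarity, U-statistic, similar test, degeneracy, Stein equation.

## 1. Introduction

Distance covariance $\mathcal V(X,Y)$ measures dependence between random vectors of any dimensions. Székely and Rizzo [22] used the fact that its square is an inner product to define the partial distance covariance by projection:

$$
\operatorname{pdCov}(X,Y;Z)=\mathcal V^2(X,Y)-\frac{\mathcal V^2(X,Z)\,\mathcal V^2(Y,Z)}{\mathcal V^2(Z,Z)}. \tag{1.1}
$$

Partial distance correlation is the corresponding cosine, and both notions extend to non-Euclidean dissimilarities. The inferential problem of [22] is to test $\operatorname{pdCov}=0$. In this paper we solve it exactly, in finite samples.

The obvious approaches each meet an obstacle. One may permute the observations, as in [22]. But zero partial distance covariance implies no invariance under permutations, and the resulting test can have limiting size 1/2 (Proposition 3). Related simulation evidence appears in [12].

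One may use a normal approximation. But the null hypothesis contains distributions at which the statistic has order $n^{-1/2}$, degenerate distributions at which it has order $n^{-1}$, and all intermediate cases. For two-way clustered means, Menzel [13] showed that a similar transition rules out uniformly consistent estimation of the sampling distribution.

One may cut the sample into disjoint blocks and turn each block into a coin toss. Schlag [16] obtained exact tests for several parameters in this way. Using only disjoint blocks generally loses efficiency, and at degenerate distributions it loses the rate.

Our construction uses all blocks. Suppose that $h_I$, computed from a block $I$ of observations, is unbiased for $\theta$. If $G_I>0$ is computed from the observations outside $I$, then

$$
\psi=\alpha+\text{average over }I\text{ of }(h_I-t)\,G_I \tag{1.2}
$$

has expectation exactly $\alpha$ when $\theta=t$. The difficulty is to choose $G_I$ so that $\psi$ lies in $[0,1]$ for *every* data set and is still a powerful test. We build $G_I$ from a solution of Stein's equation. We then prove a deterministic estimate showing that $\psi$ decreases from 1 to 0 as $t$ increases. This gives exact confidence bounds for every bounded kernel, with no first order loss of efficiency (Theorem 1).

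The form (1.2) is classical for linear constraints: Hoeffding [11] showed that it describes the symmetric unbiased estimators of zero. Wijsman's differential operator method [26] is its analogue in exponential families. Stein's equation and its use with deleted observations are also standard [20, 3]. What is new here, to our knowledge, is the pathwise control that makes (1.2) an efficient test.

For a bounded mean, Romano and Wolf [15] obtained efficient intervals with coverage at least nominal, and betting methods give other finite sample intervals [24, 25]. For kernels of higher order, studentized permutation tests [5, 6, 18] are exact under an invariance hypothesis, but only asymptotically valid for the hypothesis on the parameter. Incomplete U-statistics [4, 21] give asymptotic validity whether or not the kernel is degenerate. We know of no earlier procedure for general U-statistics that combines exact size with efficiency, even away from degeneracy.

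Section 2 collects definitions. Section 3 constructs the confidence bounds, and Section 4 applies them to partial distance correlation. Examples follow in Section 5 and a summary in Section 6. Longer proofs are in Appendix A.

## 2. Background

### 2.1. Notation

We observe finitely many independent random samples, the $l$-th of size $n_l$, in arbitrary measurable spaces. The observations are listed together as $W_i$.

A *block* is a set of indices containing $r_l\ge1$ indices from the $l$-th sample, for each $l$. We assume $n_l\ge2r_l$, and put $r=\sum r_l$ and $n=\min n_l$. The symbol $\operatorname{avg}$ denotes the average over all blocks $I$. For an index $i$ in the $l$-th sample, let $\omega_i=nr_l/n_l$. Then $\omega_i/n$ is the fraction of blocks containing $i$, and

$$
\omega_i\le r,\qquad \sum_i\omega_i^2\le r^2n .
$$

A *kernel* is a measurable function $h$ of the observations in a block, symmetric within each sample, with $|h|\le1$. Write $h_I$ for its value on $I$, and set

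$$
\theta=Eh_I,\qquad U=\operatorname{avg}h_I,\qquad g_i=\omega_i\big(E[h_I\mid W_i]-\theta\big)\ \ (I\ni i),\qquad \sigma^2=\frac1n\sum_iEg_i^2 .
$$

With one sample, $g_i=g(W_i)$, where $g$ is the influence function of $\theta$, and $\sigma^2=Eg^2$. The distribution is *degenerate* if $\sigma=0$. The Hoeffding decomposition [10] gives

$$
E\Big(n(U-\theta)-\sum_ig_i\Big)^2\le C. \tag{2.1}
$$

Throughout, $\mathcal A\subset(0,1)$ is a fixed finite set of levels. Positive constants $c_0,C$, and those implicit in $O(\cdot)$, depend only on $r$ and $\mathcal A$ and may change between occurrences. The standard normal distribution function and density are $\Phi$ and $\varphi$. We write $\bar\Phi=1-\Phi$, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\langle x\rangle=1+|x|$.

### 2.2. Partial distance covariance and its kernel

Let $W=(X,Y,Z)$. Let $a,b,c$ be symmetric measurable dissimilarities for $X,Y,Z$, with values in $[0,1]$. Rescaling them does not change the sign of (1.1). For independent copies $W_1,W_2,\dots$, write $a_{ij}=a(X_i,X_j)$ and

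$$
A_{ij}=a_{ij}-E[a_{ij}\mid W_i]-E[a_{ij}\mid W_j]+Ea_{ij}.
$$

Define $B_{ij}$ similarly, and put $\mathcal V_{ab}=E[A_{12}B_{12}]$, with the same notation for other pairs. For Euclidean distances, $\mathcal V_{ab}=\mathcal V^2(X,Y)$. When $\mathcal V_{cc}>0$, formula (1.1) becomes

$$
\operatorname{pdCov}=\frac{2\theta}{\mathcal V_{cc}},\qquad \theta=\tfrac12\big(\mathcal V_{ab}\mathcal V_{cc}-\mathcal V_{ac}\mathcal V_{bc}\big). \tag{2.2}
$$

**Proposition 1.** *The parameter $\theta$ in (2.2) has a kernel of order $8$.*

*Proof.* Put $d_a=(a_{12}-a_{13}-a_{24}+a_{34})/2$. Then $|d_a|\le1$, and $d_a$ is unchanged if $a$ is replaced by $A$. Since $E[A_{ij}B_{kl}]=0$ unless $\{i,j\}=\{k,l\}$, we have $E[d_ad_b]=\mathcal V_{ab}$. Let primes denote the same quantities computed from $W_5,\dots,W_8$. Symmetrizing

$$
\tfrac12\big(d_ad_b\,d_c'd_c'-d_ad_c\,d_b'd_c'\big) \tag{2.3}
$$

gives the kernel. ∎

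## 3. Exact confidence bounds

In this section $h$ is an arbitrary kernel.

### 3.1. Deleting a block

**Definition 1.** Let $\eta_i$ be the average of $h_J-U$ over the blocks $J$ containing $i$, and let

$$
Q=\sum_i\omega_i^2\eta_i^2 .
$$

For a block $I$, let $U^I$ and $\eta_j^I$, $j\notin I$, be $U$ and $\eta_j$ computed from the observations outside $I$. Put $Q^I=\sum_{j\notin I}\omega_j^2(\eta^I_j)^2$.

Thus $Q$ is a jackknife-type estimate of the variance of $nU$. The next lemma is deterministic. Its bounds involve $Q$ rather than $n$, which allows us to treat all degrees of degeneracy together.

**Lemma 1.** *Let $e_I=h_I-U$, $\Delta_I=n(U^I-U)$ and $\Gamma_I=Q^I-Q$. For every data set,*

$$
|\Delta_I|+|\Gamma_I|\le C,\qquad \big|n\operatorname{avg}(e_I\Delta_I)+Q\big|\le C,
$$

$$
\big|n\operatorname{avg}(e_I\Gamma_I)\big|+n\operatorname{avg}(\Delta_I^2+\Gamma_I^2)\le C(1+Q).
$$

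See Appendix A.1 for the proof.

### 3.2. The weight function

Fix $\alpha\in\mathcal A$ and write $z=z_\alpha$. For $1/2\le\rho<1$, let

$$
m_\rho(x)=\Phi\Big(\frac{\rho x-z}{\sqrt{1-\rho^2}}\Big),\qquad
f_\rho(x)=\int_0^\rho\varphi\Big(\frac{ux-z}{\sqrt{1-u^2}}\Big)\frac{du}{\sqrt{1-u^2}} .
$$

The function $m_\rho$ is a smoothed version of the normal test $1\{x>z\}$. The function $f_\rho$ solves Stein's equation

$$
xf_\rho(x)-f_\rho'(x)=m_\rho(x)-\alpha. \tag{3.1}
$$

The slope of $m_\rho$ decays too fast to absorb error terms, so we add a small component with heavy tails. Let $\Lambda(x)=\frac12+\frac1\pi\arctan x$. For a constant $K\ge1$, put

$$
\Lambda_\alpha=\frac{\alpha\Lambda}{\alpha\Lambda+(1-\alpha)(1-\Lambda)},\qquad f_*(x)=\frac{\Lambda_\alpha(x/K)-\alpha}{x}.
$$

Since $\Lambda_\alpha$ is increasing and $\Lambda_\alpha(0)=\alpha$, the function $f_*$ extends smoothly to $0$ and is positive.

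**Definition 2.** For $s\ge16$, $\delta=s^{-1/4}$ and $0\le\lambda\le1$, define

$$
F(x,s)=(1-\delta)f_{1-\delta}(x)+\delta f_*(x),\qquad H_\alpha(x,\lambda,s)=\alpha+xF-\lambda\,\partial_xF .
$$

The *weight function* is

$$
G_\alpha(y,v)=v^{-1/2}F\big(y/\sqrt v,\sqrt v\big),\qquad v\ge256 .
$$

**Lemma 2.** *There is a $K$, depending only on $\mathcal A$, for which the following hold.*

1. *$G_\alpha$ is positive and bounded. The function $xF$ tends to $1-\alpha$ as $x\to\infty$ and to $-\alpha$ as $x\to-\infty$.*
2. *$\partial_xH_\alpha\ge c_0s^{-1/4}\langle x\rangle^{-2}$. If $\alpha<\alpha'$ are in $\mathcal A$, then $H_{\alpha'}-H_\alpha\ge c_0s^{-1/4}\langle x\rangle^{-1}$.*
3. *$H_\alpha$ tends to $1$ as $x\to\infty$ and to $0$ as $x\to-\infty$, uniformly in $\lambda$ and $s$. For fixed $x\ne z_\alpha$, it tends to $1\{x>z_\alpha\}$ as $s\to\infty$ and $\lambda\to1$.*
4. *If $R=\partial_xF$ and $j+l\le2$, or if $R=\partial_x(xF)$ and $j+l\le1$, then*

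$$
|\partial_x^j(s\partial_s)^lR|\le Cs^{1/2}\langle x\rangle^{-2-j}.
$$

Lemma 2 and identity (3.1) are proved in Appendix A.2.

### 3.3. Construction of the bounds

**Definition 3.** For a constant $M\ge16$ and real $t$, let

$$
\psi_\alpha(t)=\alpha+n\operatorname{avg}\Big\{(h_I-t)\,G_\alpha\big(n(U^I-t),\,M^2+Q^I\big)\Big\}. \tag{3.2}
$$

The following proposition is the main step. It involves no probability.

**Proposition 2.** *There is an $M$, depending only on $r$ and $\mathcal A$, such that the following hold for every kernel and every data set.*

*Each $\psi_\alpha$ is continuous and strictly decreasing, with $\psi_\alpha(-\infty)=1$ and $\psi_\alpha(\infty)=0$. If $\alpha<\alpha'$, then $\psi_\alpha<\psi_{\alpha'}$. With*

$$
s=\sqrt{M^2+Q},\qquad \lambda=Q/s^2,\qquad x=n(U-t)/s,
$$

*we have*

$$
|\psi_\alpha(t)-H_\alpha(x,\lambda,s)|\le Cs^{-1/2}\langle x\rangle^{-1}. \tag{3.3}
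$$

See Appendix A.3 for the proof. Fix such an $M$ from now on.

*Algorithm for the confidence bounds.*

1. For each block $I$, compute $h_I$, $U^I$ and $Q^I$.
2. Draw $\xi$ uniformly from $(0,1)$, independently of the data.
3. For each $\alpha\in\mathcal A$, let $L_\alpha$ be the unique solution $t$ of $\psi_\alpha(t)=\xi$.

**Theorem 1.** *The statistics $L_\alpha$, $\alpha\in\mathcal A$, increase with $\alpha$ and have the following properties.*

1. **Exactness.** *For all distributions and all sample sizes $n_l\ge2r_l$,*

$$
\Pr(L_\alpha>\theta)=\alpha,\qquad \Pr(L_\alpha=\theta)=0 .
$$

*Moreover, $\Pr(L_\alpha>t)-\alpha$ has the same sign as $\theta-t$ for every $t$.*

2. **Adaptivity.** *For each $\beta>0$ there is a $B$, depending only on $\beta,r,\mathcal A$, such that for all kernels, distributions and sample sizes,*

$$
\Pr\Big(|L_\alpha-\theta|\ge B\Big(\frac\sigma{\sqrt n}+\frac1n\Big)\Big)\le\beta .
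$$

3. **Efficiency.** *Along any sequence of kernels, distributions and sample sizes with $n\sigma^2\to\infty$,*

$$
L_\alpha=U-z_\alpha\frac{\sigma}{\sqrt n}+o_p\Big(\frac\sigma{\sqrt n}\Big),\qquad \frac{\sqrt n\,(U-\theta)}{\sigma}\to N(0,1).
$$

*Proof.* By Proposition 2, the $L_\alpha$ are ordered and $\{L_\alpha>t\}=\{\psi_\alpha(t)>\xi\}$. Also $\Pr(L_\alpha=t)=0$, because $\xi$ is continuously distributed. Since $0<\psi_\alpha<1$ and $h_I$ is independent of $(U^I,Q^I)$,

$$
\Pr(L_\alpha>t)=E\psi_\alpha(t)=\alpha+n(\theta-t)\,EG_\alpha\big(n(U^I-t),M^2+Q^I\big).
$$

The last expectation is positive and finite. This proves (1).

Next we estimate $Q$. Two independent random blocks containing $i$ share another index with probability $O(1/n)$. So, given $W_i$, the average $U+\eta_i$ has mean $E[h_I\mid W_i]$ and variance $O(1/n)$. Also $\operatorname{Var}U=O(1/n)$. Hence

$$
E\sum_i(\omega_i\eta_i-g_i)^2\le\frac Cn\sum_i\omega_i^2\le C. \tag{3.4}
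$$

It follows that $Es^2\le C(1+n\sigma^2)$. By (2.1), also $E\,n^2(U-\theta)^2\le C(1+n\sigma^2)$.

Write $L_\alpha=U-sx^*/n$. By (3.3) and Lemma 2(3), for every $\epsilon>0$ there is a number $B_0(\epsilon,r,\mathcal A)$ such that $|x^*|\le B_0$ whenever $\epsilon<\xi<1-\epsilon$. Markov's inequality now gives (2).

Suppose finally that $n\sigma^2\to\infty$. The $g_i$ are independent, centered, and bounded by $2r$. Lindeberg's theorem and (2.1) give the normal limit.

Since $\operatorname{Var}\sum g_i^2\le4r^2n\sigma^2$, we have $\sum g_i^2/(n\sigma^2)\to1$ in probability. By (3.4), the same is true of $Q/(n\sigma^2)$. Thus $s/(\sqrt n\,\sigma)\to1$, $s\to\infty$ and $\lambda\to1$ in probability.

By (3.3) and Lemma 2(3), the values of $\psi_\alpha$ at $x=z_\alpha-\epsilon$ and $x=z_\alpha+\epsilon$ tend in probability to $0$ and $1$. Monotonicity gives $x^*\to z_\alpha$ in probability, which proves (3). ∎

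In particular, $[L_{\alpha/2},L_{1-\alpha/2}]$ has coverage exactly $1-\alpha$, with equal tails. It is asymptotically the Wald interval when $n\sigma^2\to\infty$, and its length is $O_p(1/n)$ when $n\sigma^2$ is bounded. The estimator $L_{1/2}$ is exactly median unbiased, and is asymptotically equivalent to $U$ when $n\sigma^2\to\infty$.

**Remark 1.** Randomization is necessary for exactness, because under a point mass a nonrandomized test rejects with probability $0$ or $1$. Under the conditions of Theorem 1(3), its effect is of lower order.

**Remark 2.** The restriction to bounded kernels is natural. Suppose that, for some sample size, a hypothesis has a test $\phi$ whose power is below, equal to, or above $\alpha$ according to the sign of a functional. Symmetrizing $\phi-\alpha$ gives a kernel whose expectation has the same sign as that functional. So Theorem 1 applies to every one-sided hypothesis that admits such a test.

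## 4. Inference for Partial Distance Correlation

From here on, except in Section 5, there is one sample and $\theta$ is the parameter (2.2).

### 4.1. The permutation test

The statistic of [22] is the inner product $T$ of the projected $\mathcal U$-centered distance matrices. It is compared with $R$ replicates obtained by permuting the indices of the first matrix, and large values are significant.

**Proposition 3.** *Let $X,Y,Z$ be bounded random vectors with Euclidean distances. Suppose that $\mathcal V_{cc}>0$, $\operatorname{pdCov}=0$ and $\sigma>0$. For fixed $R$ and $1/(R+1)\le\alpha<1$, the rejection probability of the permutation test tends to $1/2$.*

See Appendix A.4 for the proof. It applies equally to any critical value of order $1/n$, such as that of the chi-square test in [17].

The hypotheses hold in very simple models. On $\{-1,1\}^3$, with dissimilarities $|x-x'|/2$, consider

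$$
P_{q,p}(x,y,z)=\tfrac18(1+q\,xy+p\,xz+p\,yz). \tag{4.1}
$$

For any law on this cube, $\mathcal V_{ab}=\operatorname{Cov}(X,Y)^2/4$. Hence $\theta(P_{q,p})=(q^2-p^4)/32$.

Take $q=p^2$ with $0<p<1$. Then $X$ and $Y$ are conditionally independent given $Z$, and $\theta=0$. Since $\partial\theta/\partial q\ne0$, we have $\sigma>0$. The permutation test therefore has limiting size $1/2$, although conditional independence and zero partial distance correlation both hold.

### 4.2. An exact test

Apply Theorem 1 to the kernel of Proposition 1, with $\mathcal A=\{\alpha/2,\alpha,1-\alpha/2\}$. The one-sided test rejects when $L_\alpha>0$. The two-sided test rejects when $0\notin[L_{\alpha/2},L_{1-\alpha/2}]$.

**Theorem 2.** *Let $a,b,c$ be any dissimilarities with values in $[0,1]$, and let $n\ge16$.*

1. *Under every distribution with $\operatorname{pdCov}=0$, both tests reject with probability exactly $\alpha$. If $\mathcal V_{cc}>0$, the one-sided test has power above $\alpha$ when $\operatorname{pdCov}>0$ and below $\alpha$ when $\operatorname{pdCov}<0$.*

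2. *For each $\beta>0$ there is a $B(\alpha,\beta)$ such that the one-sided test has power at least $1-\beta$ whenever*

$$
\theta\ge B\big(\sigma/\sqrt n+1/n\big).
$$

*The same holds for the two-sided test with $|\theta|$ in place of $\theta$.*

3. *Let $P$ be a null distribution with $\sigma>0$. Let $dP_n=(1+u/\sqrt n)\,dP$, where $u$ is bounded, $Eu=0$ and $E[gu]>0$. The power of the one-sided test at $P_n$ tends to*

$$
\Phi\big(E[gu]/\sigma-z_\alpha\big).
$$

*No sequence of level $\alpha$ tests of $\theta\le0$ has larger limiting power.*

*Proof.* If $\mathcal V_{cc}=0$, then $\theta=0$. Otherwise $\theta$ has the sign of $\operatorname{pdCov}$. So (1) and (2) follow from Theorem 1.

For (3), expanding the product measure gives $\sqrt n\,\theta(P_n)\to E[gu]$ and $\sigma(P_n)\to\sigma(P)$. Theorem 1(3) then gives the stated power. This is the power envelope for one-sided tests of a differentiable functional with efficient influence function $g$; see [23, Theorem 25.44]. ∎

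### 4.3. Discussion

The separation in Theorem 2(2) cannot be improved at any degree of degeneracy, even by conservative tests.

**Proposition 4.** *For each $\epsilon>0$ there is a $c_\epsilon>0$ with the following property. For every $n$ and $0\le p\le1/4$, there is a law of the form (4.1) such that*

$$
c_\epsilon(p^2+n^{-1/2})\le\sigma\le C(p^2+n^{-1/2}),\qquad \theta\ge c_\epsilon\big(\sigma/\sqrt n+1/n\big),
$$

*and every level $\alpha$ test of $\operatorname{pdCov}=0$ has power at most $\alpha+\epsilon$ at this law.*

Some restriction on the dissimilarities is also necessary. The next result is of the type proved for means by Bahadur and Savage [1].

**Proposition 5.** *Let $X,Y,Z$ be real, with the usual distance. If a test has level $\alpha$ at all finitely supported laws with $\operatorname{pdCov}=0$, then its power is at most $\alpha$ at every finitely supported law.*

Propositions 4 and 5 are proved in Appendices A.5 and A.6.

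Two limitations should be noted. First, Theorem 2 concerns zero partial distance correlation, which in general differs from conditional independence [22]. Second, we have not optimized $K$ and $M$. The values supplied by the proof are very large, and direct evaluation of (3.2) involves all $\binom n8$ blocks. Exactness holds for every $n\ge16$, but we do not claim useful power at moderate sample sizes.

## 5. Examples and Applications

**Example 1 (Partial Mantel hypothesis).** The partial Mantel coefficient [19] is the partial correlation of $a_{12}$ and $b_{12}$ given $c_{12}$. Its permutation test has been widely disputed; see [8].

In (2.3), replace $d_a$ by $a_{12}-a_{34}$, and likewise for $b$ and $c$. The expectation of the new kernel is a positive multiple of

$$
\operatorname{Cov}(a_{12},b_{12})\operatorname{Var}(c_{12})-\operatorname{Cov}(a_{12},c_{12})\operatorname{Cov}(b_{12},c_{12}).
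$$

Theorem 2 therefore holds for the partial Mantel hypothesis, with independent identically distributed sampling units and bounded dissimilarities.

**Example 2 (Other null values and several controls).** If $\mathcal V_{cc}>0$, the hypothesis $\operatorname{pdCov}=t$ says that $2\theta-t\mathcal V_{cc}=0$. After division by $2+|t|$, this parameter has a kernel of order $8$. Inverting the two-sided tests gives a confidence set for $\operatorname{pdCov}$ with coverage exactly $1-\alpha$. This set need not be an interval.

One may also project on the span of $k$ linearly independent centered dissimilarities. The numerator of the partial covariance is then a determinant of order $k+1$ in the $\mathcal V$'s. After scaling, it has a kernel of order $4(k+1)$, so its vanishing can be tested exactly.

**Example 3 (Distance covariance).** For bounded random vectors, $\theta=\mathcal V^2(X,Y)$ has a kernel of order $4$ and is nonnegative under every law. This forces $\sigma^2\le64\theta$. Indeed, since $|g|\le8$, the measure $(1-g/32)\,dP$ is a probability measure, and expanding its distance covariance gives

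$$
0\le\theta-\frac{\sigma^2}{32}+\frac{16\sigma^2}{32^2}.
$$

Theorem 1 thus gives an exact confidence interval for $\mathcal V^2(X,Y)$ of length $O_p(\sqrt{\theta/n}+1/n)$. The bound is uniform over all laws, including those at or near independence.

**Example 4 (Rank parameters).** The kernel $\operatorname{sign}(x_1-x_2)\operatorname{sign}(y_1-y_2)$ gives an exact and asymptotically efficient confidence interval for Kendall's tau. No assumption on the bivariate distribution is needed for exactness.

For two samples, take $r_1=r_2=1$ and

$$
h(x,y)=1\{x<y\}+\tfrac12 1\{x=y\}.
$$

Testing $\theta=1/2$ is the nonparametric Behrens–Fisher problem [2]. Theorem 1 gives a test of size exactly $\alpha$ for all $n_1,n_2\ge2$ and all null pairs of distributions, including those with ties. When $n\sigma^2\to\infty$, it is asymptotically equivalent to the test based on the studentized Mann–Whitney statistic.

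## 6. Summary

The hypothesis of zero partial distance correlation has no permutation symmetry, and it contains both degenerate and nondegenerate distributions. For bounded dissimilarities it nevertheless has a test of exact size. That test attains the asymptotic power envelope at nondegenerate distributions and the optimal separation rate across degeneracy.

The proof needs only a bounded unbiased estimator. Independence between a block and its complement gives exactness, and Stein's equation gives efficiency. A deterministic expansion shows that the resulting function is a monotone family of tests. The same construction therefore gives exact confidence intervals and median unbiased estimators for every bounded U-statistic parameter. Practical constants and fast computation remain open.

## Appendix A. Proofs of Statements

### A.1. Proof of Lemma 1

Fix a block $I$. Let $J$ be uniformly distributed, either over all blocks or over the blocks containing a given $j\notin I$. In both cases:

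- $\Pr(i\in J)\le\omega_i/n$ for $i\in I$;
- $\Pr(|J\cap I|\ge2)=O(n^{-2})$;
- $\Pr(J\cap I=\emptyset)=1-O(1/n)$, and this probability is at least $c_0$ because $n_l\ge2r_l$.

Let $\gamma_J$ satisfy $|\gamma_J|\le2$ and $E\gamma_J=0$, where the data are fixed and only $J$ is random. Inclusion–exclusion gives

$$
E[\gamma_J\mid J\cap I=\emptyset]=-\sum_{i\in I}E[\gamma_J1\{i\in J\}]+O(n^{-2}). \tag{A.1}
$$

Taking $\gamma_J=h_J-U$ over all blocks yields

$$
\Delta_I=-\sum_{i\in I}\omega_i\eta_i+O(1/n). \tag{A.2}
$$

Now take $\gamma_J=h_J-U-\eta_j$ over the blocks containing $j$, and subtract the expansion of $U^I-U$. This gives

$$
\eta_j^I=\eta_j+\sum_{i\in I}\kappa_{ij}+O(n^{-2}),\qquad |\kappa_{ij}|\le4\omega_i/n,
$$

where $\kappa_{ij}$ does not depend on $I$. Square, multiply by $\omega_j^2$, and sum over $j\notin I$. Since $\sum\omega_j^2\le r^2n$,

$$
\Gamma_I=\sum_{i\in I}\beta_i+O(1/n),\qquad \beta_i=-\omega_i^2\eta_i^2+2\sum_{j\ne i}\omega_j^2\eta_j\kappa_{ij}. \tag{A.3}
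$$

Here we added the terms with $j\in I\setminus\{i\}$, each of which is $O(1/n)$. By the Cauchy–Schwarz inequality,

$$
|\beta_i|\le C\omega_i\big(|\eta_i|+\sqrt{Q/n}\big).
$$

As $Q\le Cn$, it follows that $|\beta_i|\le C$ and $\sum\beta_i^2\le CQ$. With (A.2), this proves the first assertion.

For arbitrary numbers $u_i$, counting blocks gives

$$
n\operatorname{avg}\Big(e_I\sum_{i\in I}u_i\Big)=\sum_i\omega_i\eta_iu_i,\qquad
n\operatorname{avg}\Big(\sum_{i\in I}u_i\Big)^2\le r^2\sum_iu_i^2 .
$$

Apply these first with $u_i=-\omega_i\eta_i$, for which the first sum is $-Q$. Then apply them with $u_i=\beta_i$, for which the first sum is at most $CQ$ in absolute value. The remainders in (A.2) and (A.3) contribute $O(1)$. ∎

### A.2. Proof of Lemma 2

Put

$$
\tau=\sqrt{1-u^2},\qquad \chi=(ux-z)/\tau,\qquad k(u,x)=\varphi(\chi)/\tau .
$$

Then $\partial_u\chi=(x-uz)/\tau^3$, and direct calculation gives $xk-\partial_xk=\partial_u\Phi(\chi)$. Integrating over $[0,\rho]$ proves (3.1).

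*Derivative bounds.* Let $\rho=1-\delta$, where $\delta\le1/2$. For $0\le u\le\rho$ we have $\sqrt\delta\le\tau\le1$. Hence, for $j\le3$,

$$
|\partial_x^jk|=u^j\tau^{-1-j}|\varphi^{(j)}(\chi)|\le C\delta^{-(j+1)/2}u^je^{-u^2x^2/8}.
$$

Integration gives

$$
|f_\rho^{(j)}(x)|\le C\delta^{-(j+1)/2}\langle x\rangle^{-1-j}. \tag{A.4}
$$

At $u=\rho\ge1/2$ we also have

$$
|\partial_x^jk|\le C\delta^{-(j+1)/2}e^{-x^2/32},\qquad
|\partial_u\partial_x^jk|\le C\delta^{-(j+4)/2}\langle x\rangle e^{-x^2/32}. \tag{A.5}
$$

Let $w(x)=(\Lambda_\alpha(x)-\alpha)/x$, so that $f_*(x)=w(x/K)/K$. The explicit formula for $\Lambda_\alpha$ gives

$$
|\Lambda_\alpha^{(j)}|\le C\langle x\rangle^{-1-j}\quad(1\le j\le3),\qquad |w^{(j)}|\le C\langle x\rangle^{-1-j}\quad(0\le j\le3). \tag{A.6}
$$

Next note that

$$
s\partial_s=\tfrac\delta4\partial_\rho,\qquad \partial_\rho f_\rho=k(\rho,\cdot),\qquad (xf_\rho)'=\rho k(\rho,\cdot)+f_\rho'',\qquad (xf_*)'=\Lambda_\alpha'(x/K)/K .
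$$

Once $K$ is fixed, statement (4) follows from these identities and (A.4)–(A.6). The largest factor that occurs is $\delta^{-2}=s^{1/2}$. Statement (1) follows from (3.1), (A.4) and the definitions.

*The normal component.* Let $\zeta=(z+\sqrt{1-\rho^2}\,N)/\rho$, with $N$ standard normal. Then $m_\rho(x)=\Pr(\zeta\le x)$ and $E\bar\Phi(\zeta)=\alpha$. Since $f_\rho$ is bounded, (3.1) and Fubini's theorem give

$$
f_\rho(x)=\frac1{\varphi(x)}\int_x^\infty(m_\rho-\alpha)\varphi
=E\,\frac{\Phi(\min(x,\zeta))\,\bar\Phi(\max(x,\zeta))}{\varphi(x)} .
$$

Put $\mu(x)=x\bar\Phi(x)/\varphi(x)$. The Mills ratio inequalities $(1+x^2)\bar\Phi>x\varphi$ and $x\bar\Phi<\varphi$ show that $\mu$ is increasing and less than $1$, and that $\mu(\infty)=1$. We obtain $\alpha+xf_\rho(x)=ES(x,\zeta)$, where

$$
S(x,\zeta)=\begin{cases}1-\Phi(\zeta)\,(1-\mu(x)),&x\ge\zeta,\\ \bar\Phi(\zeta)\,(1-\mu(-x)),&x\le\zeta.\end{cases}
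$$

The function $S$ is continuous, increases from $0$ to $1$ in $x$, and decreases in $\zeta$. By (3.1),

$$
H^0_\alpha:=\alpha+xf_\rho-\lambda f_\rho'=\lambda\Pr(\zeta\le x)+(1-\lambda)ES(x,\zeta). \tag{A.7}
$$

Thus $H^0_\alpha$ increases from $0$ to $1$ in $x$. It also increases in $\alpha$, because $\zeta$ decreases in $\alpha$. Its limits are uniform in $\lambda$ and $\rho$, because the laws of $\zeta$ for $1/2\le\rho<1$ form a tight family.

*The heavy-tailed component.* We have

$$
H^*_\alpha:=\alpha+xf_*-\lambda f_*'=\Lambda_\alpha(x/K)-\lambda K^{-2}w'(x/K).
$$

The denominator in $\Lambda_\alpha$ is at most $1$. Therefore

$$
\Lambda_\alpha'\ge\alpha(1-\alpha)\Lambda'\ge c_0\langle x\rangle^{-2},\qquad
\Lambda_{\alpha'}-\Lambda_\alpha\ge(\alpha'-\alpha)\Lambda(1-\Lambda)\ge c_0\langle x\rangle^{-1}.
$$

By (A.6), we can choose $K$ so large that, for all $\lambda\in[0,1]$ and all levels in $\mathcal A$,

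$$
\partial_xH^*_\alpha\ge\frac1{2K}\Lambda_\alpha'(x/K),\qquad H^*_{\alpha'}-H^*_\alpha\ge\tfrac12(\Lambda_{\alpha'}-\Lambda_\alpha)(x/K).
$$

In particular, $H^*_\alpha$ increases from $0$ to $1$, with limits uniform in $\lambda$.

Since $H_\alpha=(1-\delta)H^0_\alpha+\delta H^*_\alpha$, statement (2) and the first part of (3) follow. Finally, (A.7) gives $|H_\alpha-m_{1-\delta}|\le\delta+1-\lambda$. This proves the second part of (3). ∎

### A.3. Proof of Proposition 2

Fix the data, and drop the subscript $\alpha$. In this proof the constants do not depend on $M\ge16$. Put

$$
y=n(U-t),\qquad v=s^2=M^2+Q,\qquad \Psi(y,v)=yG(y,v).
$$

As a function of $y$,

$$
\psi=\alpha+\operatorname{avg}\big\{(y+ne_I)\,G(y+\Delta_I,v+\Gamma_I)\big\}.
$$

By Lemma 2(1), $\psi\to1$ as $y\to\infty$ and $\psi\to0$ as $y\to-\infty$. Differentiation gives

$$
\frac{d\psi}{dy}=\operatorname{avg}\Big\{\Psi_y(y+\Delta_I,v+\Gamma_I)+(ne_I-\Delta_I)\,G_y(y+\Delta_I,v+\Gamma_I)\Big\}. \tag{A.8}
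$$

In the coordinates $x=y/s$ and $s=\sqrt v$,

$$
G_y=s^{-2}\partial_xF,\qquad \Psi_y=s^{-1}\partial_x(xF),\qquad \partial_y=s^{-1}\partial_x,\qquad \partial_v=\frac{s\partial_s-x\partial_x}{2s^2}.
$$

Lemma 2(4) therefore yields

$$
\begin{aligned}
|\partial_y^j\partial_v^lG_y|&\le Cs^{-3/2-j-2l}\langle x\rangle^{-2}&&(j+l\le2),\\
|\partial_y^j\partial_v^l\Psi_y|&\le Cs^{-1/2-j-2l}\langle x\rangle^{-2}&&(j+l=1).
\end{aligned} \tag{A.9}
$$

Consider the segment from $(y,v)$ to $(y+\Delta_I,v+\Gamma_I)$. Its second coordinate is at least $M^2$, and its length is at most $C$ by Lemma 1. So $s$ and $\langle x\rangle$ change along it only by bounded factors.

Write $\mathcal E=s^{-3/2}\langle x\rangle^{-2}$. By (A.9), the first term in (A.8) is $\Psi_y(y,v)+O(\mathcal E)$, and the term with the factor $\Delta_I$ is $O(\mathcal E)$.

For the remaining term, expand $G_y$ to first order with a second order remainder. The constant term vanishes because $\operatorname{avg}e_I=0$. Thus

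$$
\begin{aligned}
n\operatorname{avg}\{e_IG_y(y+\Delta_I,v+\Gamma_I)\}
={}&n\operatorname{avg}(e_I\Delta_I)\,G_{yy}+n\operatorname{avg}(e_I\Gamma_I)\,G_{yv}\\
&+O\big(n\operatorname{avg}(\Delta_I^2+\Gamma_I^2)\,s^{-7/2}\langle x\rangle^{-2}\big).
\end{aligned}
$$

By Lemma 1, (A.9) and $1+Q\le s^2$, this equals $-QG_{yy}+O(\mathcal E)$. Since $\Psi_y-QG_{yy}=s^{-1}\partial_xH$, we conclude that

$$
\Big|\frac{d\psi}{dx}-\partial_xH\Big|\le Cs^{-1/2}\langle x\rangle^{-2}. \tag{A.10}
$$

The functions $\psi$ and $H$ have the same limits at both infinities. Integrating (A.10) from $-\infty$ when $x\le0$, and from $+\infty$ when $x>0$, proves (3.3).

Now combine (A.10) and (3.3) with Lemma 2(2):

$$
\frac{d\psi_\alpha}{dx}\ge\frac{c_0s^{-1/4}-Cs^{-1/2}}{\langle x\rangle^{2}},\qquad
\psi_{\alpha'}-\psi_\alpha\ge\frac{c_0s^{-1/4}-Cs^{-1/2}}{\langle x\rangle}.
$$

Since $s\ge M$, both right sides are positive if $M>(C/c_0)^4$. As $x$ is a decreasing function of $t$, the proof is complete. ∎

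### A.4. Proof of Proposition 3

The $\mathcal U$-centered inner products are symmetric unbiased estimators of the $\mathcal V$'s [22, Proposition 1]. By uniqueness of such estimators [9], they are the corresponding U-statistics of order $4$. The statistic $T$ is obtained by substituting them in (1.1). The delta method and (2.2) give

$$
\sqrt n\,T\to N\big(0,\,4\sigma^2/\mathcal V_{cc}^2\big).
$$

A replicate has the form

$$
(D^\pi\cdot D')=\frac1{n(n-3)}\sum_{i\ne j}D_{\pi(i)\pi(j)}D'_{ij}.
$$

Here $D'$ is the projected matrix of the $Y$ sample. The matrix $D$ is the projected matrix of the $X$ sample, or the unprojected one if projections are recomputed after permuting. In either case the matrices are symmetric, have zero diagonal and zero row sums, and have norms $O_p(1)$.

For such a matrix, put $\Sigma=\sum_{i\ne j}D_{ij}^2$. The sums of $D_{ij}D_{kl}$ over index pairs sharing two, one and no indices are $2\Sigma$, $-4\Sigma$ and $2\Sigma$. Averaging over $\pi$ in these three classes gives the familiar permutation moment (compare [14])

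$$
E_\pi(D^\pi\cdot D')^2=\frac{2(D\cdot D)(D'\cdot D')}{n(n-3)} .
$$

Every replicate is therefore $O_p(1/n)$. With probability tending to one, all replicates lie below $T$ if $T>0$ and above $T$ if $T<0$. The respective $p$-values are $1/(R+1)$ and $1$. Finally, $\Pr(T>0)\to1/2$. ∎

### A.5. Proof of Proposition 4

Take $q=p^2+\kappa/\sqrt n$, with $0<\kappa\le1/8$. The chi-square divergence of $P_{q,p}$ from the null law $P_{p^2,p}$ is at most $3\kappa^2/n$. So the total variation distance between their $n$-fold products is at most $(e^{3\kappa^2}-1)^{1/2}$. Choose $\kappa$ to make this at most $\epsilon$.

For any law on the cube,

$$
32\,\theta=\operatorname{Cov}(X,Y)^2\operatorname{Var}(Z)^2-\operatorname{Cov}(X,Z)^2\operatorname{Cov}(Y,Z)^2 .
$$

The covariances have bounded influence functions. Hence at $P_{q,p}$ we have $\sigma\le C(q+p^3)\le Cq$.

The score for $q$ is bounded and $\partial\theta/\partial q=q/16$. The Cauchy–Schwarz inequality therefore gives $\sigma\ge c_0q$. Finally,

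$$
32\,\theta=(q-p^2)(q+p^2)\ge\kappa q/\sqrt n,\qquad q\ge\kappa/\sqrt n .
$$

These inequalities give all the stated bounds. ∎

### A.6. Proof of Proposition 5

Let $P$ have finite support, and let $0<\epsilon<1/4$. For $0\le u\le1$ and $\ell>0$, put

$$
P^{u,\ell}=(1-2\epsilon)P+\epsilon\,\delta_{\ell(1,u,1)}+\epsilon\,\delta_{\ell(0,1-u,1)} .
$$

Divide all coordinates by $\ell$, which preserves the sign of $\operatorname{pdCov}$, and let $\ell\to\infty$. The atoms of $P$ converge to the origin, and the distance covariances converge with them.

For $u=0$ and $u=1$ the limiting variables are binary. For binary variables, $\operatorname{pdCov}$ has the sign of $\rho_{XY}^2-\rho_{XZ}^2\rho_{YZ}^2$, where the $\rho$'s are Pearson correlations. At $u=0$ this quantity is

$$
\frac{\epsilon^2}{(1-\epsilon)^2}-\frac{(1-2\epsilon)^2}{4(1-\epsilon)^2}<0 .
$$

At $u=1$ we have $X=Y$ and $|\rho_{XZ}|<1$, so it is positive.

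For large $\ell$, the variable $Z$ is nonconstant under $P^{u,\ell}$, and $\operatorname{pdCov}$ is continuous in $u$. Hence some $P^{u,\ell}$ is a null law. It lies within total variation distance $2\epsilon$ of $P$, so the power at $P$ is at most $\alpha+2n\epsilon$. Let $\epsilon\to0$. ∎
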